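# Sparse Boosting Need Not Converge as the Step-Size Tends to Zero

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bühlmann and Yu proposed MS-$L_2$Boosting, also called sparse boosting, and identified its small step-size limit in an orthogonal linear model with the nonnegative garrote. We show that such a limit theorem cannot hold for all nearly orthogonal designs, whichever estimator replaces the garrote. Our setting is theirs: componentwise linear least squares and an FPE criterion.

For every $\delta>0$ we construct a design whose Gram matrix is within $\delta$ of the identity, and an open set of responses, for which the estimator has no limit as the step-size $\nu$ tends to zero. Periodically in $\log\nu$, it selects one or the other of two disjoint sets, each containing almost half of the variables. On a second design, with two nearly collinear columns, it alternates between almost the whole least squares fit and almost none of it. We also find the exact limit in the orthogonal case when the largest coefficient is unique and above threshold. For the selector as originally defined, this limit is in general not the garrote.

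## 1 Introduction

Boosting is usually run with a small step-size $\nu$, following Friedman (2001), and the precise value is regarded as unimportant. Limit theorems support this practice. Small-step stagewise regression has a limiting path which is closely related to the Lasso (Efron et al., 2004; Hastie et al., 2007). Indeed, componentwise $L_2$Boosting is Euler's scheme for the gradient flow of the convex function $r\mapsto\frac12\|X^Tr\|_\infty^2$. Such flows are unique (Brézis, 1973), so its path of fitted values converges on every design. Limits are also known for linear base procedures (Dombry and Esstafa, 2020) and for certain randomized trees (Dombry and Duchamps, 2021).

Bühlmann and Yu (2005, 2006) introduced MS-$L_2$Boosting, which greedily reduces the residual sum of squares plus a penalty on the trace of the boosting operator. Theorem 2 of their 2005 paper states that, for orthonormal predictors, the result is Breiman's (1995) nonnegative garrote up to an error $O(\nu)$. They accordingly treat $\nu$ as a constant which needs no tuning. Hastie (2007) criticized the trace as a measure of degrees of freedom, and Vogt (2018) showed that $L_2$Boosting can fail on designs where the Lasso succeeds. To our knowledge, it has remained open whether MS-$L_2$Boosting always has a small step-size limit when the predictors are correlated.

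We show that it does not. The limit can fail to exist on designs arbitrarily close to orthogonal, for an open set of responses and any way of breaking ties (section 3.1). With collinear predictors, the oscillation can be almost as large as the least squares fit itself, and no stopping rule repairs it. Its dependence on the smallest eigenvalue of the design then matches a general upper bound (section 3.2). Section 2.2 first revisits the orthogonal case, where the selector defined by Bühlmann and Yu differs from the one analyzed in their proof. Our counterexamples cover both selectors.

The main step is to show that the trace penalty lets the algorithm imitate fictitious play (Brown, 1951) in an arbitrary symmetric game. Cycles of geometrically growing length in fictitious play go back to Shapley (1964). Related spirals cause non-uniqueness for reflection problems in an orthant; see Bernard and El Kharroubi (1991), and Bass (2024) for Mandelbaum's example. Our comparison lemma adapts the contraction argument of Harrison and Reiman (1981). What we add is the embedding into nearly orthogonal regression, and a game in which the step-size sets the phase of the cycle for an open set of data.

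## 2 MS-$L_2$Boosting

### 2.1 The algorithm and its two selectors

Let $X$ be an $n\times p$ matrix of full column rank with unit columns $x_j$, and let $Y\in\mathbb R^n$. Write
$$G=X^TX,\qquad Z=X^TY,\qquad H_j=x_jx_j^T,$$
and let $\hat F_{LS}$ be the least squares fit. Norms are Euclidean or operator norms.

The algorithm starts from the zero fit. After selecting $j_1,\dots,j_m$, its fit is $\hat F_m=(I-R_m)Y=X\beta^{(m)}$, where
$$R_m=(I-\nu H_{j_m})\cdots(I-\nu H_{j_1}).$$
The FPE criterion with penalty $\gamma>0$ is
$$J_m=\|R_mY\|^2+\gamma\,\mathrm{trace}(I-R_m).$$
The final estimate $\hat F=X\hat\beta$ is taken at a minimizer $\hat m$ of $J_m$ over $1\le m\le M$.

For the current operator $R$, put
$$c=X^TRY=Z-G\beta,\qquad Q=X^TRX,\qquad q_j=Q_{jj}.$$
Selecting $j$ adds $\nu c_j$ to $\beta_j$ and lowers $J$ by $\nu\{(2-\nu)c_j^2-\gamma q_j\}$.

The *full-step selector*, defined in Step 2 of Bühlmann and Yu (2005, section 3.2), minimizes the criterion at $(I-H_j)R$. The *short-step selector*, to which their proof applies, minimizes it at $(I-\nu H_j)R$. Both maximize a score
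$$g_j=c_j^2-\gamma_\nu q_j,\qquad \gamma_\nu=\begin{cases}\gamma&\text{(full-step)},\\ \gamma/(2-\nu)&\text{(short-step)}.\end{cases}\tag{1}$$
We write $\gamma_0$ for the value at $\nu=0$. In both cases,
$$\text{a step with score } g_j>0 \text{ lowers } J \text{ by at least } \nu g_j.\tag{2}$$
The selections depend on the data only through $(G,Z)$. Ties may be broken arbitrarily.

### 2.2 The limit in the orthogonal case

For $G=I$, the short-step estimate tends to the garrote $Z_j(1-\lambda/Z_j^2)^+$ with $\lambda=\gamma/2$. The full-step selector gives a different answer.

**Theorem 1.** *Let $G=I$, $Z_1^2>\gamma/2$, and $Z_1^2>Z_j^2$ for all $j>1$. Use the full-step selector. There is a constant $C$ such that, as $\nu\to0$ with $M\ge C/\nu$,*
$$\hat\beta_j\to Z_j\Big(1-\frac{\lambda_j}{Z_j^2}\Big)^+,\qquad \lambda_j=\frac\gamma2\Big(1+\sqrt{1-Z_j^2/Z_1^2}\Big).$$
*The limit is read as $0$ if $Z_j=0$.*

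All proofs are in section 5. One strong effect thus nearly doubles the threshold parameter of the weak ones. For example, take $\gamma=2$ and $Z=(10,1.2)$. The garrote keeps both variables. But the second score is $-0.56$ and the first never falls below $-0.01$, so the second variable is never selected. The garrote equivalence therefore requires the short-step selector.

## 3 Correlated predictors

Fix $0<\delta<1/2$. We say that two statements about the algorithm *alternate* if there are $\varrho>1/\delta$ and $\nu_1,\nu_2>0$ such that, for all large integers $l$, statement $i$ holds whenever
$$\nu_i\,\varrho^{-l}\le\nu\le\nu_i\,\varrho^{-l+1/2-\delta}\qquad(i=1,2).\tag{3}$$
On a logarithmic scale, each statement then holds for almost half of all small step-sizes. The numbers $\varrho,\nu_1,\nu_2$ may depend on the data.

### 3.1 Nearly orthogonal designs

**Theorem 2.** *Fix $\gamma>0$, $0<\delta<1/2$ and either selector. There are a dimension $p$, a Gram matrix $G$ with $\|G-I\|<\delta$, disjoint sets $S_1,S_2$ of at least $(1/2-\delta)p$ variables each, a nonempty open set $\mathcal Z\subset\mathbb R^p$, and constants $b_0,C>0$ with the following property. For every $Z\in\mathcal Z$, the following statements for $i=1,2$ alternate:*

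*No variable of $S_{3-i}$ is ever selected, and $\hat\beta_j\ge b_0$ for all $j\in S_i$ whenever $M\ge C/\nu$.*

In particular, neither the coefficients, the fit, nor the selected model converge as $\nu\to0$. The intervals in (3) are long when $\delta$ is small, so one of the two sets can persist through many halvings of $\nu$ before it is replaced.

### 3.2 The size of the oscillation

On a well-conditioned design, the fit cannot move very far.

**Proposition 1.** *For either selector, $0<\nu\le1$ and $M\ge2+\|\hat F_{LS}\|^2/(\nu\gamma)$,*
$$\|\hat F-\hat F_{LS}\|^2\le\gamma p\,\{2+3/\lambda_{\min}(G)\}.$$

The next result shows that, for a suitable fixed $p$, the order $\gamma/\lambda_{\min}(G)$ is attained by the oscillation in $\nu$ alone.

**Theorem 3.** *Fix $\gamma>0$, $0<\delta<1/2$ and either selector. There are a dimension $p$, a nonempty open set $\mathcal Z\subset\mathbb R^p$ and, for all small $\zeta>0$, Gram matrices $G_\zeta$ with smallest eigenvalue $2\zeta$ and constants $C_\zeta$, with the following property. For every $Z\in\mathcal Z$ we have $\|\hat F_{LS}\|^2\ge\gamma/(4\zeta)$, and these statements alternate:*

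1. *$\|\hat F-\hat F_{LS}\|\le\delta\|\hat F_{LS}\|$ whenever $M\ge C_\zeta/\nu$.*
2. *$\|\hat F_m\|\le\delta\|\hat F_{LS}\|$ for all $m$.*

Statement 2 concerns the whole path, so it applies to any stopping rule. Since $\mathcal Z$ is open, the effect survives noise.

**Corollary 1.** *Let $Y=f_n+\varepsilon$, with i.i.d. errors of mean zero and fixed finite variance. Let $\gamma=\gamma_n\to\infty$ with $\gamma_n=o(n)$, as for BIC with known variance. For every $\delta>0$ and either selector, there are designs $X_n$ with a fixed number of columns, and vectors $f_n$ in their span with $\|f_n\|^2=n$, such that with probability tending to one,*
$$\liminf_{\nu\to0}\frac{\|\hat F-f_n\|^2}{n}\le\delta,\qquad \limsup_{\nu\to0}\,\inf_m\frac{\|\hat F_m-f_n\|^2}{n}\ge1-\delta.$$
*Here $M\ge C_n/\nu$ for suitable constants $C_n$.*

The garrote with parameter $\gamma_n/2$ is consistent in this example. Comparing its objective with the value at shrinkage factors all equal to one bounds its squared distance from $\hat F_{LS}$ by $\gamma_np$.

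### 3.3 The mechanism

To first order, a step on $j$ lowers the score of $i$ by
$$\nu\,G_{ij}(2c_ic_j-\gamma_\nu Q_{ji}).$$
Without the penalty, this matrix is symmetric and positive semidefinite. With the penalty it need be neither, because $Q$ records the order of earlier selections.

We use a first phase of the run to make this matrix, on a few variables, close to a multiple of any prescribed matrix with positive diagonal. We then prescribe a matrix for which a single step starts an expanding cycle. The initial amplitude is proportional to $\nu$, so the position in the cycle when the scores reach zero depends periodically on $\log\nu$.

## 4 Conclusions

For MS-$L_2$Boosting with an FPE criterion, the step-size can remain a tuning parameter however small it is. The garrote equivalence depends on the form of the selector, and no bound on $\|G-I\|$ that is uniform in the dimension guarantees even the existence of a limit.

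Our designs are specially constructed, and the step-sizes at which we prove alternation may be very small. We make no claim about how often the effect occurs in applications. We also do not treat the unknown-variance criteria $AIC_c$, $BIC$ and $gMDL$.

## 5 Proofs

### 5.1 The orthogonal case and the upper bound

**Proof of Theorem 1.** Each selection of $j$ multiplies $q_j$ by $1-\nu$, and $\beta_j=(1-q_j)Z_j$. With $\phi_j(q)=Z_j^2q^2-\gamma q$, we have $g_j=\phi_j(q_j)$ and $J=\text{const}+\sum_j\phi_j(q_j)$. Put $q_j^*=\min(1,\lambda_j/Z_j^2)$.

The minimum of $\phi_1$ is $-\theta=-\gamma^2/(4Z_1^2)$, attained at $q_1^*<1$. Hence only variables with score at least $-\theta$ are selected. This excludes those with $Z_j=0$.

For any other $j>1$, the equation $\phi_j=-\theta$ has two distinct positive roots. The smaller is below $1$ and the larger is $\lambda_j/Z_j^2$. For small $\nu$, a step cannot cross the interval between them, so $q_j\ge(1-\nu)q_j^*$ throughout.

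The variables $j>1$ therefore take $O(1/\nu)$ steps in total. Within $O(1/\nu)$ iterations, variable 1 is selected with $q_1=q_1^*+O(\nu)$. All scores are then at most $-\theta+o(1)$, so $q_j=q_j^*+o(1)$ for every $j$. Finally, $q^*$ uniquely minimizes $\sum_j\phi_j$ on $[0,1]\times\prod_{j>1}[q_j^*,1]$. Thus $q\to q^*$ at $\hat m$ as well. □

**Proof of Proposition 1.** We have $|q_j|\le1$. If $\max_jc_j^2>3\gamma$, the selected variable has $c_j^2>\gamma$, and the residual sum of squares falls by more than $\nu\gamma$. So some $1\le m\le M$ has $\max_jc_j^2\le3\gamma$. For this $m$,
$$\|\hat F_m-\hat F_{LS}\|^2=c^TG^{-1}c\le3\gamma p/\lambda_{\min}(G).$$
Now use $J_{\hat m}\le J_m$ and $0\le\mathrm{trace}(I-R)\le2p$. □

### 5.2 Comparing two runs

Put $h=-\log(1-\nu)$, so that $I-\nu H_j=\exp(-hH_j)$. We regard a step as a flow lasting time $h$. If $t_j$ is the time spent on variable $j$, then
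$$dR=-\sum_jH_jR\,dt_j,\qquad d\beta_j=c_j\,dt_j,$$
$$dc_i=-\sum_jG_{ij}c_j\,dt_j,\qquad dQ_{ik}=-\sum_jG_{ij}Q_{jk}\,dt_j.\tag{4}$$
In particular, a step on a variable orthogonal to $x_i$ changes neither $R^Tx_i$, $c_i$ nor $g_i$.

Consider two such flows with the same start and total times at most $L$, in any common parametrization. Then
$$\sup\|R-R'\|\le(1+2L)\sup\sum_j|t_j-t_j'|.\tag{5}$$
To see this, let $\Phi$ be the propagator of the first flow from the current point to the end. Then $d(\Phi R')=\Phi\sum_jH_j\,d(t_j-t_j')\,R'$. Both $\Phi$ and $R'$ are contractions with variation at most $L$, and integration by parts gives (5). Likewise, for scalar paths $y,y'$ starting at zero,
$$\Big|\int\phi\,dy-\int\phi'dy'\Big|\le\sup|\phi-\phi'|\,\mathrm{Var}(y)+\{\sup|\phi'|+\mathrm{Var}(\phi')\}\sup|y-y'|,\tag{6}$$
where Var denotes total variation.

Write $\mathrm{abs}(\cdot)$ for the entrywise absolute value. Let $K$ have unit diagonal, and let $\mathrm{abs}(K-I)$ have spectral radius below one. Consider continuous paths $f,y,\lambda$, where $\lambda$ is real and $y$ is coordinatewise nondecreasing from zero. Put $u=f-Ky$. We call $y$ an *$e$-solution for $(f,\lambda)$* if $u_i\le\lambda+e$ always, and $u_i\ge\lambda-e$ at every point of increase of $y_i$.

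**Lemma 1.** *(a) If $y,y'$ are $e$-solutions for $(f,\lambda)$ and $(f',\lambda)$, then $\sup\|y-y'\|\le C(e+\sup\|f-f'\|)$.*

*(b) Suppose $y$ moves in steps of size at most $e$, each along a coordinate maximizing $u$ at the start of the step. Suppose $\|df\|\le\eta\|dy\|$ with $\eta$ small enough. Let the level $\lambda$ be the running minimum of $\max_iu_i$. Then $y$ is a $Ce$-solution, and $\|y\|\le C(\lambda(0)-\lambda+e)$.*

*The constants depend only on the dimension and on bounds for $K$ and $(I-\mathrm{abs}(K-I))^{-1}$.*

**Proof.** (a) Put $F_i=f_i-\lambda-\sum_{j\ne i}K_{ij}y_j=u_i-\lambda+y_i$. For $s\le t$ we have $F_i(s)\le y_i(t)+e$. At the last point of increase of $y_i$ before $t$, if there is one, $F_i\ge y_i(t)-e$. So $y_i(t)$ is within $e$ of $\sup_{s\le t}F_i(s)^+$. The numbers $D_i=\sup|y_i-y_i'|$ therefore satisfy
$$D_i\le\sum_{j\ne i}|K_{ij}|D_j+2e+\sup\|f-f'\|.$$
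The matrix $(I-\mathrm{abs}(K-I))^{-1}$ is nonnegative, which gives (a).

(b) One step changes $u$ by $O(e)$, so $u_i\ge\lambda-O(e)$ when $y_i$ increases. Take $s\le t$ with $\max_iu_i(s)=\lambda(s)$, and put $\Delta=y(t)-y(s)$. Evaluating $u_i$ at the last increase of $y_i$ gives
$$\Delta_i\le\sum_{j\ne i}|K_{ij}|\Delta_j+\eta\sum_j\Delta_j+\lambda(s)-\lambda(t)+O(e).$$
Hence $\|\Delta\|\le C(\lambda(s)-\lambda(t)+e)$. Taking $s=0$ bounds $y$. Taking for $s$ the last time the running minimum was attained gives $u_i(t)\le\lambda(t)+O(e)$. □

To apply (a) to two runs, we parametrize them so that their levels agree. One run waits while the other moves at constant level. If the initial levels differ, we let the lower one first descend from the higher value with $y=0$.

### 5.3 Embedding a game

Let $K$ now be any $k\times k$ matrix with positive diagonal, and let $s^0\in\mathbb R^k$. Repeatedly choosing the largest coordinate $j$ of a score vector and subtracting column $j$ of $K$ is fictitious play with payoff matrix $-K$. Adding a constant to all entries does not affect the choices, so the positive diagonal is no restriction.

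An *$\eta$-copy of $(K,s^0)$* is a family of runs on the time interval $[0,5]$, indexed by small $\nu$ and by the tie-breaking choices. A run has scores $s\in\mathbb R^k$, and $y_j$ is the time spent on $j$. Each step lasts a time $\vartheta$, where $\vartheta/\nu$ tends to a positive constant, and goes to a variable with maximal score. We require:

- **(C1)** $\|s(0)-s^0\|\le\eta$ and $ds=-A\,dy$, where $\|A-K\|\le\eta$ and $A$ is $\eta$-Lipschitz in time.
- **(C2)** Two runs with step-sizes at most $\nu$ satisfy $s(0)-s'(0)=O(\nu)$. In any common parametrization of initial segments, $\sup\|A-A'\|\le\eta\sup\|y-y'\|+O(\nu)$.

**Proposition 2.** *Given $K,s^0$ and $\delta,\eta\in(0,1)$, there are $p_0$ and $\kappa,\tau>0$ such that the following holds for all small $\gamma$. There are a $p_0\times p_0$ Gram matrix with $\|G-I\|<\delta$ and vectors $Z^0,\beta^0$. The variables include $k$ "players" and a nonempty set $P$ of "floor variables", which are orthogonal to each other and to the players. For each $Z$ with $\|Z-Z^0\|<\gamma$, every run with $\nu\le\gamma$ has an iteration $m_0$ such that:*

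*(a) Before $m_0$, the largest score is at least $1$ and $\beta=O(1)$. At $m_0$, $\beta=\beta^0+O(\gamma)$. These constants do not depend on $\gamma$.*

*(b) Started at $m_0$ and restricted to the players, the runs form an $\eta$-copy of $(K,s^0)$, with $s=g/(\gamma_0\kappa\tau)$ and time measured in units of $\tau$. Along this copy, $c_i/\sqrt{\gamma_0\kappa K_{ii}}\in[1-\eta,1+\eta]$ and $c_i\le\sqrt{\gamma_0}/2$.*

*(c) Suppose that after $m_0$ only floor variables and players have been selected, the latter for total time at most $5\tau$ and with $|c_i|\le\sqrt{\gamma_0}$. Then the floor variables have scores at least $-\gamma^2$, and all other non-players have scores at most $-\gamma_0/8$. This remains true if extra variables, orthogonal to all these non-players and to $P$, are also selected after $m_0$.*

**Proof.** *Step 1: a product with prescribed $Q$.* Let $a>0$ be small and put $\kappa=a^4$. Give the players, with columns $X_\Gamma$, the Gram matrix $G_\Gamma$ whose off-diagonal entries all equal $a$. Define
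$$Q^*_{ji}=\kappa\big(2\sqrt{K_{ii}K_{jj}}-K_{ij}/G_{ij}\big).\tag{7}$$
Add two orthonormal systems $U,V$, each of $k$ variables, with
$$X_\Gamma^TU=X_\Gamma^TV=aI,\qquad V^TU=a^2G_\Gamma^{-1}+4Q^*/a^2.$$
We call these $3k$ variables the core. Their Gram matrix is $I+O(a)$.

Let $\Pi$ project onto the orthogonal complement of the players, and put
$$W=(I-\tfrac12VV^T)\,\Pi\,(I-\tfrac12UU^T).$$
Then $X_\Gamma^TWX_\Gamma=\frac{a^2}4V^T\Pi U=Q^*$. Also $x^TWx=\frac12+O(a)$ for each column $x$ of $U$ or $V$.

The outer factors of $W$ are products of operators $\exp(-(\log2)H_j)$. The middle factor is the limit of the powers of $\prod_{j\le k}\exp(-H_j)$, since this product is a strict contraction on the span of the players. So $W$ can be approximated arbitrarily well by a finite product $W'$ of factors $\exp(-tH_j)$ with $j$ in the core.

We fix $a$, then a small $\tau$, and put $c_i^*=\{\kappa(K_{ii}+\tau s_i^0)\}^{1/2}$. The accuracy of $W'$, and of the approximations in Step 2, is chosen after $\tau$.

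*Step 2: a path which carries out the product.* A *plan* consists of $G$, $Z^0$ and a continuous piecewise linear coefficient path, indexed by a decreasing level $\lambda$. The path starts at zero and is coordinatewise nondecreasing. Its vector $c=Z^0-G\beta$ must satisfy $0\le c_i\le\lambda$, with $c_i=\lambda$ whenever $\beta_i$ moves. A plan defines times $dt_j=d\beta_j/\lambda$, and hence an operator $R$.

A plan ending at level $2\ell$ with vector $c$ can be extended to level $\ell$ as follows. Choose a target $c'$ with entries in $[0,\ell]$. Either put $\mu=0$, or choose $\mu>0$ and a core variable $j$ with $c_j=2\ell$ and $c_j'=\ell$. Set
$$v=(c-c')/\ell-\mu G_{\cdot j}.$$
For large $N$, let $\omega$ be the root near $1$ of $\omega+\mu v_j/(\omega N)=1$. Append a group of $N$ orthonormal variables, each having inner product $v_i/(\omega N)$ with the old variable $i$. Choose their entries of $Z^0$ so that their $c$-values equal $2\ell$ at level $2\ell$. At earlier levels these values are $2\ell+O((\lambda-2\ell)/N)$, which lies in $[0,\lambda]$.

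Per unit decrease of $\lambda$, increase each new coefficient at rate $\omega$ and $\beta_j$ at rate $\mu$. The new variables then stay at the level, and the old vector moves linearly from $c$ to $c'$. This is again a plan. The norm $\|\mathrm{abs}(G-I)\|$ has grown by $O(N^{-1/2})$.

In this stage, $j$ receives time $t=\mu\log2$ and each new variable receives time $\omega\log2$. Let $E$ project onto the span of the new group. On the span of the old variables, $E$ has norm $O(N^{-1/2})$. Replacing $x_j$ by its normalized component orthogonal to the group changes the stage operator by $O(N^{-1/2})$ and makes its factors commute. Since $R_{\rm old}-I$ has range in the old span,
$$R_{\rm new}=\exp(-tH_j)R_{\rm old}-\tfrac12E+O(N^{-1/2}).\tag{8}$$

Suppose $W'$ has $L$ factors. Start with the core and $Z^0=0$ at level $2^{2L+3}$. For each factor $\exp(-tH_j)$, from right to left, use two stages. Both have target $\ell$ in coordinate $j$ and zero elsewhere. The first has $\mu=0$ and the second has $\mu=t/\log2$. Finish with three more stages:

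- From level 8 to 4, use the target $\sqrt{\gamma_0}\,c^*$ on the players and zero elsewhere, with $\mu=0$. Call the new group $D$.
- From level 4 to 2, use the same target, extended by zero on $D$. The new group $P_1$ has inner products $2/|P_1|$ with the members of $D$ and is orthogonal to everything else.
- From level 2 to 1, append an orthonormal group $P_2$, at the level when $\lambda=2$, which has inner products $-2/|P_2|$ with the members of $D$ and is orthogonal to everything else. Increase all coefficients in $P=P_1\cup P_2$ at rate one.

We have
$$\sum_{z\in P}G_{iz}=0\qquad(i\notin P),\tag{9}$$
so the last stage leaves $c$ unchanged outside $P$. Any sequence of steps in $P$ changes $Q_{ij}$, for $i\notin P$, by at most twice the norm of the projection of $x_i$ on the span of $P$. This is arbitrarily small when $P_1,P_2$ are large.

Choose the group sizes successively large. By (8), the operator at level 4 is arbitrarily close to $W'-\frac12\sum E$, with the sum over the groups added so far. Consequently $\|\mathrm{abs}(G-I)\|<\delta$, and at the end of the plan:

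- the players' block of $Q$ is arbitrarily close to $Q^*$;
- every other variable outside $P$ has $c_i=0$ and $q_i\ge1/3$.

The construction depends continuously on $\gamma\ge0$, so the same group sizes serve for all small $\gamma$. Let $\beta^0$ be the final coefficient vector.

*Step 3: the algorithm follows the plan.* Put $\psi_i=\max(c_i,1/2)$ and
$$u_i=c_i+\phi_i,\qquad\phi_i=(\psi_i^2-\gamma_\nu q_i)^{1/2}-\psi_i.$$
Both $\phi_i$ and its Lipschitz constant in $(c_i,q_i)$ are $O(\gamma)$. Run the algorithm with $u$ in place of $g$. Let $m_0$ be the end of the step in which $\max_iu_i$ first reaches $1$.

Until then, a selected variable has $c_j\ge1/2$, so $dt_j=d\beta_j/\psi_j$. Lemma 1(b) applies with matrix $G$, $y=\beta$, $f=Z+\phi$ and $e=O(\nu)$. In particular, $m_0$ is finite. The plan is a $0$-solution with input $Z^0$. By Lemma 1(a), $\beta$ stays within $O(\gamma)$ of the plan, and by (6) and (5), so does $R$.

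It follows that $c_i\ge-O(\gamma)$. If $c_i\ge1/2$, then $u_i=\sqrt{g_i}$. Otherwise both $u_i$ and $g_i$ are below $1$. Thus $u$ and $g$ have the same maximizers before $m_0$, and we have been following the true algorithm. This proves (a).

For two runs with the same $Z$ and step-sizes at most $\nu$, (5) and (6) give
$$\sup\|f-f'\|\le O(\gamma)\sup\|\beta-\beta'\|+O(\nu).$$
For small $\gamma$, Lemma 1(a) now shows that their values of $(c,Q)$ at $m_0$ differ by $O(\nu)$.

*Step 4: proof of (b).* By (4), $ds=-A\,dy$ with
$$A_{ij}=G_{ij}(2c_ic_j-\gamma_\nu Q_{ji})/(\gamma_0\kappa).$$
On the players, $(c/\sqrt{\gamma_0},Q)$ starts arbitrarily close to $(c^*,Q^*)$. Since $Q^*_{ii}=\kappa K_{ii}$, the initial scores are arbitrarily close to $s^0$.

This pair then solves the closed linear system (4), whose coefficients do not depend on $\tau$ or $\gamma$, for time at most $5\tau$. By (7), $A-K$ is $O(\tau)$ plus an arbitrarily small error. In the rescaled time, $A$ has Lipschitz constant $O(\tau)$. By (5) and Step 3, two runs satisfy $\sup\|A-A'\|\le O(\tau)\sup\|y-y'\|+O(\nu)$, and their initial scores differ by $O(\nu)$. Small $a$ and $\tau$ give (b).

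*Step 5: proof of (c).* For $z\in P$, the pair $(c_z,q_z)$ changes only when $z$ is selected, and is then multiplied by $1-\nu$. At $m_0$ we have $c_z=1+O(\gamma)$. So $|q_z|\le2c_z$ from then on, and
$$g_z\ge c_z^2-2\gamma c_z\ge-\gamma^2.$$

When $z$ is selected, $c_z^2+2\gamma c_z\ge c_{z'}^2-2\gamma c_{z'}$ for all $z'\in P$. This means $c_z\ge c_{z'}-2\gamma$. Hence the values $c_z$, $z\in P$, stay within $O(\gamma)$ of each other. By (9), the steps in $P$ change any other $c_i$ by $O(\gamma)$ in total.

Now let $i$ be neither a player nor a floor variable. The players' steps change $c_i$ by at most $5\tau\sqrt{\gamma_0}$, and extra variables do not change it. The factors from $P$ commute with all other factors after $m_0$, so we may apply them first. They change $q_i$ by an arbitrarily small amount, as in Step 2. The remaining factors change it by at most $5\tau$. Thus $|c_i|\le6\tau\sqrt{\gamma_0}$ and $q_i\ge1/4$, which gives $g_i\le-\gamma_0/8$. □

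### 5.4 A game with an expanding cycle

For large $\Lambda$, take
$$K=\begin{pmatrix}1&2&-2&0\\0&1&0&\Lambda^3+\Lambda^2\\0&0&1&3\Lambda^4\\ \Lambda+1&0&-\Lambda-1&\Lambda^2\end{pmatrix},\qquad s^0=\begin{pmatrix}2\\2\\2\\1\end{pmatrix}.\tag{10}$$

**Lemma 2.** *Given $\delta$, choose $\Lambda$ large and then $\eta$ small. For every $\eta$-copy of (10), the following statements for $i=1,2$ alternate. The largest score falls to $1/10$ or below before time $4$, and at the first iteration where it has done so,*
$$y_i\in[1.8,2],\qquad y_{3-i}\in[0.9,1.1],\qquad s_j\le-1/2\quad(j\ne i).$$

**Proof.** Constants in $O(\nu)$ may depend on the copy, and those in $O_\Lambda$ on $\Lambda$. All others are absolute.

*Step 1: the run before player 4 enters.* Let $K_3$ be the upper left $3\times3$ block. Then $\mathrm{abs}(K_3-I)$ is nilpotent and $K_3\mathbf 1=\mathbf 1$. Apply Lemma 1 on the first three coordinates, with $f=s(0)+\int(K-A)\,dy$. Comparison with the exact solution $(2-\lambda)\mathbf 1$ gives
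$$y_j=2-\lambda+O(\eta)+O(\nu)\qquad(j\le3).$$
The first three entries of row 4 sum to zero, so $s_4=1+O_\Lambda(\eta)+O(\nu)$. Player 4 is therefore first selected when $\lambda,y_1,y_2,y_3$ are all close to $1$. We call this moment the junction.

*Step 2: from level $3/2$ to the junction, $s_1,s_2,s_3$ agree up to $O(\vartheta)$.* By Step 1, each of the three players is selected repeatedly before level $3/2$. It suffices to bound the length $N$ of a stretch which follows a step of player $i$ and contains no such step. Let $N_j$ count the steps of $j$ in the stretch.

Suppose $i\in\{2,3\}$. Then $s_i$ starts within $O(\vartheta)$ of the top and changes by $O(\eta N\vartheta)$. Any other player has score at least $s_i$ at its last selection. For the other member $j$ of $\{2,3\}$, this gives $N_j=O(1+\eta N)$. For player 1, it gives $N_1\le2N_3+O(1+\eta N)$. Hence $N=O(1)$, and $s_2,s_3$ stay within $O(\vartheta)$ of the top.

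Suppose $i=1$. Since $s_2-s_3=O(\vartheta)$, we have $N_2-N_3=O(1+\eta N)$. Thus $s_1$ changes by $O(1+\eta N)\vartheta$, while the top score falls by $\{N/2-O(1+\eta N)\}\vartheta$. Again $N=O(1)$.

*Step 3: the matrix at the junction converges.* On any stretch between level $3/2$ and the junction, Step 2 and Lemma 1(b) give
$$\Delta y_j=(1+O(\eta))|\Delta\lambda|+O(\vartheta)\qquad(j\le3).$$
For small $\eta$, it follows that $|\Delta s_4|\le|\Delta\lambda|/2+O(\nu)$.

Compare two runs with step-sizes at most $\nu$, down to the higher of their junction levels. By (C1), (C2) and (6), their inputs differ by at most $O(\eta)\sup\|y-y'\|+O(\nu)$. Lemma 1 gives $y-y'=O(\nu)$, and hence $s_4-s_4'=O(\nu)$.

At a junction, $s_4=\lambda+O(\nu)$. The bound on $\Delta s_4$ now shows that the two junction levels differ by $O(\nu)$, and so do the values of $y$ there. By (C2) and the Cauchy criterion, the matrix at the junction is $A^*+O(\nu)$ for a fixed matrix $A^*$. Define
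$$\varrho(A)=\frac{A_{41}-A_{11}}{A_{11}-A_{21}}\cdot\frac{A_{12}-A_{22}}{A_{22}-A_{42}}\cdot\frac{A_{24}-A_{44}}{A_{44}-A_{14}},\qquad \varrho=\varrho(A^*)=\Lambda^2+O_\Lambda(\eta).$$

*Step 4: the cycle.* At the junction, $s_4$ exceeds the other scores by at most $O(\Lambda\vartheta)$. After one step of player 4, we therefore have
$$w:=s_1-s_2\ge\Lambda^3\vartheta/2,\qquad0\le s_1-s_4\le2\Lambda^2\vartheta,\qquad s_1-s_3\ge2\Lambda w,\tag{11}$$
with $w=w_0=\Lambda^3\vartheta(1+O(1/\Lambda))$. Player 1 is selected next. From such a state the run has three legs. In each leg, $\bar A$ denotes the time average of $A$ over that leg.

1. Player 1 runs until player 2 overtakes it, while $s_4$ falls faster than $s_1$. The duration is $d_1=w/(\bar A_{11}-\bar A_{21})+O(\vartheta)$. At the end, $s_2-s_4=w':=(\bar A_{41}-\bar A_{11})d_1+O(\Lambda^2\vartheta)$.
2. Player 2 runs until player 4 overtakes it, while $s_1$ falls faster than $s_2$. The duration is $d_2=w'/(\bar A_{22}-\bar A_{42})+O(\vartheta)$. At the end, $s_4-s_1=w'':=(\bar A_{12}-\bar A_{22})d_2+O(\vartheta)$.
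3. Player 4 runs until player 1 overtakes it, while $s_2$ and $s_3$ fall faster than $s_4$. The duration is $d_4=w''/(\bar A_{44}-\bar A_{14})+O(\vartheta)$. At the end, $s_1-s_2=(\bar A_{24}-\bar A_{44})d_4+O(\Lambda^2\vartheta)$.

Up to factors close to one, the legs lower the top score by $w$, $\Lambda w$ and $\Lambda w$. Since $s_3$ starts at least $2\Lambda w$ below the top and is nearly constant in the first two legs, player 3 is not selected. After the third leg,
$$s_1-s_3\ge(3\Lambda^4-2\Lambda^2)d_4,\qquad s_1-s_2=\Lambda^3d_4(1+O(1/\Lambda)).$$
The last step overshoots by at most $2\Lambda^2\vartheta$, so (11) holds again.

The amplitudes of successive cycles thus satisfy
$$w_{l+1}=\varrho_lw_l+O(\Lambda^3\vartheta),\qquad\varrho_l/\varrho=1+O_\Lambda(\eta T_l)+O(\nu),$$
where $T_l$ is the time from the junction to the end of cycle $l$.

Both $w_l$ and $T_l$ grow geometrically. Over the cycles completed by time 5, the sum of the $T_l$ is therefore bounded, and their number is $O(\log(1/\nu))$. The additive errors have relative size $O(\Lambda^{-2}w_0/w_l)$, and these sum to $O(\Lambda^{-2})$. Hence, for small $\nu$, every cycle which has started satisfies
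$$\tfrac12W_l\le w_l\le2W_l,\qquad W_l=\Lambda^3\vartheta\varrho^l.$$

*Step 5: the phase.* Suppose $8\le W_l\le\Lambda/1000$ for some $l$. The earlier cycles together take time less than $0.01$ and lower the top score by less than $0.01$. The first leg of cycle $l$ therefore begins with top score near $1$ and with $w_l\ge4$. It carries the top score to $1/10$ in time close to $0.9$. At that point $s_2,s_3\le-2$, and $s_4$ is close to $1-0.9(\Lambda+1)$. This is statement 1.

Suppose instead that $8\le\Lambda W_l\le\Lambda/1000$. The same reasoning applies to the second leg of cycle $l$. When the top score reaches $1/10$, we have $s_3,s_4\le-2$, and $s_1$ is close to $-0.8$. This is statement 2.

Finally, $\vartheta/\nu$ converges, and for large $\Lambda$ we have $\varrho>1/\delta$ and $\Lambda/8000>2\varrho^{1/2-\delta}$. So both ranges contain intervals of the form (3). □

### 5.5 Proofs of Theorems 2 and 3

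Multiplying $Y$ by a positive constant and $\gamma$ by its square leaves the selections unchanged. It therefore suffices to prove each theorem for one value of $\gamma$.

Apply Proposition 2 to (10), with $\delta/2$ in place of $\delta$ and with $\eta\le0.01$ as in Lemma 2. Call the resulting variables the base. We choose a small $\epsilon$, then $\gamma\le\epsilon^4$, and in Theorem 3 then $\zeta\le\epsilon^4$. Unless stated otherwise, constants do not depend on $\epsilon,\gamma,\zeta,\nu$. Put
$$b=\epsilon\sqrt\kappa\,\tau.$$
From $m_0$ on, we measure responses and coefficients in units of $\sqrt{\gamma_0}$, and scores in units of $\gamma_0$. Then $g_j=c_j^2-q_j+O(\nu)$. While Proposition 2(c) applies, the floor variables ensure that every selected variable has score at least $-O(\epsilon^4)$.

*Probes.* A *probe* for player $i\in\{1,2\}$ is a unit vector $x$ which has inner product $-\epsilon$ with $x_i$ and is orthogonal to all other base variables. While only base variables are selected,
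$$x^TRY=x^TY+\epsilon\beta_i,\qquad x^TRx=1+O(\epsilon^2).$$
The second formula holds because the projection of $x$ on the base span has norm $O(\epsilon)$.

By Proposition 2(a), we can choose $x^TY$ so that $x^TRY$ at $m_0$ has any prescribed bounded value in the new units, up to $O(\epsilon^2)$. This remains true on a ball of radius $\gamma$ in the original $Z$-coordinates. That ball will be $\mathcal Z$.

In both constructions, the added variables have $c=O(\epsilon)$ in the original units before $m_0$, so they are not selected then. At $m_0$ they have $c=1+O(\epsilon)$ in the new units. Let $m_1$ be the first later iteration at which all players have scores at most $\kappa\tau/10$. Until then, the added variables have scores $O(\epsilon)$. By Proposition 2(c), only players and floor variables are selected, and the players' steps follow the copy. By (2), $m_1$ is finite. Between $m_0$ and $m_1$, the value $x^TRY$ of a probe for player $i$ increases by
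$$b\,y_i\times(\text{a factor in }[0.99,1.01]).\tag{12}$$

*The run after $m_1$.* Suppose that statement $i$ of Lemma 2 holds. Consider the run for as long as the probes' values $x^TRY$ stay bounded and any added variables selected are attached to player $i$. We claim:

- **(F1)** Among base variables, only floor variables and player $i$ are selected. Player $i$ receives further time at most $\tau/5$, with $0<c_i\le1.1\sqrt\kappa$.
- **(F2)** Once $g_i\le O(\epsilon)$, player $i$ receives only $O(\epsilon)$ further time.

We argue by induction over the steps. Let $x_i'$ be $x_i$ plus $\epsilon$ times the sum of its probes. In both constructions, $x_i'$ is orthogonal to the floor variables and to the added variables. So $R^Tx_i'$ and $x_i'^TRY$ change only in steps of player $i$. They differ from $R^Tx_i$ and $c_i$ by $O(\epsilon)$. After further time $t$ on player $i$, both $R^Tx_i$ and $c_i$ therefore equal $\exp(-t)$ times their values at $m_1$, up to $O(\epsilon)$.

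By (4), the players' scores are then within $O(\epsilon)$ of those in the copy, which continues with player $i$. Column $i$ of $K$ is nonnegative and $K_{ii}=1$. Thus $s_i$ falls at a rate close to one in the copy, and the other players stay below $-1/4$. The lower bound on selected scores, together with Proposition 2(c), proves (F1) and (F2).

**Proof of Theorem 2.** For $i=1,2$, add a set $S_i$ of $r=\lceil p_0/\delta\rceil$ probes for player $i$, with all $2r$ probes orthonormal. Then $r\ge(1/2-\delta)p$, and $\|G-I\|\le\delta/2+\epsilon\sqrt r<\delta$. Give each probe the value $c_j=1-3b/2+O(\epsilon^2)$ at $m_0$.

Suppose statement $i$ of Lemma 2 holds. By (12), at $m_1$,
$$c_j\ge1+b/4\quad(j\in S_i),\qquad g_j\le-b/2\quad(j\in S_{3-i}).$$
The variables in $S_{3-i}$ are orthogonal to player $i$, to $S_i$ and to the floor. Their scores therefore stay constant and below those of the floor variables.

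For $j\in S_i$, its own steps multiply $c_j$ by $1-\nu$. The steps of player $i$ add positive amounts totalling $O(\epsilon)$. So $0<c_j\le2$, and (F1) applies for the whole run. In particular, $S_{3-i}$ is never selected, and the coefficients in $S_i$ never decrease.

Let $m_2\ge m_1$ be the first iteration at which all scores are at most $b/10$. By (2), $m_2\le C/\nu$, and $J$ decreases strictly up to $m_2$. Thus $\hat m\ge m_2$ when $M\ge C/\nu$. At $m_2$, using $q_j\le1$, each $j\in S_i$ satisfies
$$1+b/4-\beta_j\le c_j\le1+b/20+O(\nu).$$
Hence $\hat\beta_j\ge b/6$. □

**Proof of Theorem 3.** Let $x$ be a probe for player 1, and let $x_0$ be a unit vector orthogonal to $x$ and to the base. Add only the two variables
$$x_\pm=\sqrt\zeta\,x_0\pm\sqrt{1-\zeta}\,x.$$
The vector $(0,\dots,0,1,1)$ is an eigenvector of $G_\zeta$ with eigenvalue $2\zeta$. The other eigenvalues are bounded away from zero. Write $c_\pm=\alpha\pm d$, where
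$$\alpha=\sqrt\zeta\,x_0^TRY,\qquad d=\sqrt{1-\zeta}\,x^TRY.$$
Arrange that $\alpha=1-b/5$ and $d=-b$ at $m_0$, up to $O(\epsilon^2)$. One ball $\mathcal Z$ achieves this for all sufficiently small $\zeta$. Base steps leave $\alpha$ unchanged, so $\|\hat F_{LS}\|^2\ge0.8/\zeta$ in the new units. This gives the stated lower bound.

*Suppose statement 2 of Lemma 2 holds.* By (12), $|d|\le0.12b$ at $m_1$, so $g_\pm\le-b/10$. The variables $x_\pm$ are orthogonal to player 2 and to the floor. By (F1), they are never selected. Thus $\|\hat F_m\|$ is at most twice the norm of the projection of $Y$ on the base span. This bound does not depend on $\zeta$, and statement 2 of the theorem follows for small $\zeta$.

*Suppose statement 1 of Lemma 2 holds.* Then $3b/4\le d\le2b$ at $m_1$. We show that, as long as $\alpha>\delta/2$,
$$\max(g_+,g_-)\ge b/10.\tag{13}$$

We have $q_\pm=x^TRx+O(\epsilon^2)$, so $g_+-g_-=4\alpha d+O(\epsilon^2)$. During a step on $x_\pm$, the time derivatives are
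$$\dot\alpha=-\zeta c_\pm,\qquad\dot d=\mp(1-\zeta)c_\pm,\qquad\frac{d}{dt}R^Tx=-(1-\zeta)R^Tx+O(\sqrt\zeta).$$
Such a step therefore reduces $|d|$, unless $d=O(\epsilon^2)$. By (F1), player 1 adds at most $b/4$ to $d$. Inductively, $|d|\le3b$ and $0<c_\pm\le1.1$, so (F1) and (F2) remain in force.

Before the first step on $x_\pm$, $d$ does not decrease and $g_+\ge b$. When that step is selected, $g_1\le\max(g_+,g_-)=O(\epsilon)$. By (F2), all later steps of player 1 change $d$ and $R^Tx$ by $O(\epsilon^2)$ in total.

Let $t$ be the time spent on $x_\pm$. Up to errors $O(\epsilon^2)$, we then have
$$\|R^Tx\|\le\exp\{-(1-\zeta)t\},\qquad|d|\ge(3b/4-1.1t)^+,\qquad\alpha\ge1-b/5-2\zeta t,$$
$$\max(g_+,g_-)\ge(\alpha+|d|)^2-\|R^Tx\|.$$
We bound the last expression in three ranges.

- For $t\le1/10$, it is at least $-0.4b+2(0.75b-1.1t)^++0.9t-O(\epsilon^2)\ge b/5-O(\epsilon^2)$.
- For $1/10\le t\le\zeta^{-1/2}$, it is at least $1-\exp(-0.09)-O(\epsilon)$.
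- For $t\ge\zeta^{-1/2}$, it is at least $\delta^2/4-O(\epsilon^2)$.

This proves (13) for small $\epsilon$.

By (2), there is a first iteration $m\le C_\zeta/\nu$ with $\alpha\le\delta/2$. At this iteration, $d$ and the $c$-values of the base are bounded independently of $\zeta$. Hence
$$\|\hat F_m-\hat F_{LS}\|^2\le\delta^2/(4\zeta)+C',$$
where $C'$ may depend on $\gamma$ but not on $\zeta$. Since $J_{\hat m}\le J_m$ and the trace lies in $[0,2p]$, the same bound holds at $\hat m$ with a larger $C'$. As $\|\hat F_{LS}\|^2\ge0.8/\zeta$, statement 1 of the theorem follows for small $\zeta$. □

**Proof of Corollary 1.** We may assume $\delta<1$. Apply Theorem 3 with $\gamma=1$ and $\delta/4$, and fix $Z^*\in\mathcal Z$. The function $\zeta\mapsto Z^{*T}G_\zeta^{-1}Z^*$ is continuous and tends to infinity as $\zeta\to0$. For large $n$, choose $\zeta_n$ so that its value is $n/\gamma_n$.

Let $X_n$ have Gram matrix $G_{\zeta_n}$, and let $f_n$ be the vector in its span with $X_n^Tf_n=\sqrt{\gamma_n}Z^*$. Then $\|f_n\|^2=n$. Since $X_n^T\varepsilon=O_P(1)$, we have $X_n^TY/\sqrt{\gamma_n}\in\mathcal Z$ with probability tending to one. Also $\|\hat F_{LS}-f_n\|=O_P(1)$. The two statements of Theorem 3 give the two bounds. □
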